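# TEMPERING AND LABEL SWITCHING IN HIGH-DIMENSIONAL BAYESIAN NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

We analyze parallel and simulated tempering on the exact posterior distribution of the means of a normal mixture in $\mathbb R^d$. The mixture has $K$ equally weighted components with identity covariance. The true means are bounded and sum to zero, the prior is normal with variance $s/d$ per coordinate, there are $n\ge Cd$ observations, and the likelihood is tempered. For two components with means $\pm\theta$, both algorithms are rapidly mixing with random walk Metropolis updates, at every fixed separation and every $s$. For each $K\ge3$, almost every configuration of true means and every $s$ outside a discrete set, passing from the prior to the posterior by local updates takes time exponential in $d$. This holds for every choice of temperatures, even if relabeling is allowed. Simulated tempering with subexponentially many temperatures is then torpidly mixing, and so is parallel tempering unless two adjacent levels have exponentially small overlap.

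**1. Introduction.** Bayesian inference for mixture models is usually carried out by Markov chain Monte Carlo. The posterior of a mixture with $K$ components is unchanged when the components are relabeled, so its modes come in up to $K!$ copies, between which a local chain rarely moves. Moving between the copies, or *label switching*, is widely treated as a minimal test of convergence. A standard way of achieving it is to use parallel tempering [9], simulated tempering [17] or a related scheme; see Celeux, Hurn and Robert [6] and Jasra, Holmes and Stephens [10].

The theory of tempering appears to support this practice. Madras and Zheng [16] prove rapid mixing for the mean-field Ising model. Woodard, Schmidler and Huber [24] give four general conditions for rapid mixing, with Bayesian inference as a main motivation, and verify them for certain normal mixtures that stand in for posteriors. Their companion paper [25] identifies modes of unequal width as a cause of torpid mixing. Symmetric modes cannot differ in width, so label switching looks like the most favorable case for the theory. Symmetry is not sufficient in statistical mechanics, however: Bhatnagar and Randall [5] prove torpid mixing for the three-state mean-field Potts model.

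Later work improves the general bounds [14, 20], and treats mixtures of translates of a log-concave density [8, 27] and fixed potentials at low temperature [21]. In these examples the target is given by an explicit formula. A mixture *posterior* is instead a random density, built from data, with $K^n$ normal components. We know of no previous result that decides whether tempering mixes rapidly on it in high dimension.

The closest result is that of Mou et al. [18], who study two components with means $\pm\theta$. They prove rapid mixing of a random walk with an explicit reflection move, for a power posterior and a sample size of order $d^2$. The preprint [28] samples mixture posteriors by first localizing around an estimator. Lower bounds in other inference problems include those for simulated tempering on planted cliques [7] and for cold starts under Gaussian priors [3]. Phase transitions in clustering have long been studied by methods from physics [4, 15, 19].

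We show that the answer depends on the number of components. Our setting has equal weights, identity covariances, bounded true means that sum to zero, a normal prior on the same scale, and $n\ge Cd$.

For two components with means $\pm\theta$, tempering is rapidly mixing (Theorem 3.1). The tempered posteriors pass through a continuous phase transition. When $n$ is proportional to $d$, sampling noise changes the log density by an amount of order $d$, whereas rapid mixing tolerates only barriers of order $\log d$. Most of the proof consists in showing that the noise creates no larger barrier, even at the critical temperature.

For $K\ge3$, generic true means and a generic prior variance, a single set is a bottleneck at all temperatures at once (Theorem 3.2). More data, more temperatures and relabeling moves do not remove it. The cause is a cubic term in the free energy, as in Landau's criterion for a discontinuous transition [12].

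Our results do not cover two unconstrained means, or a discrete set of prior variances when $K\ge3$. We do not determine the best constant $C$.

**2. Preliminaries.** For a kernel $P$ reversible with respect to $\mu$, let $\mathcal E_P(f)=(f,(I-P)f)_\mu$ and
$$\mathbf{Gap}(P)=\inf_f\ \mathcal E_P(f)/\mathrm{Var}_\mu(f).$$
A chain is *rapidly mixing* if its gap is at least an inverse polynomial in $d$ and $n$. It is *torpidly mixing* if its gap is exponentially small in $d$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

2.1. *The mixture posterior.* Fix $K\ge2$, a number $s>0$, and a configuration $y=(y_1,\dots,y_K)$ of points of $\mathbb R^K$ that sum to zero and are not all zero. For each $d$, let $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$ sum to zero, and assume that their Gram matrix converges to that of $y$ as $d\to\infty$. The data $x_1,\dots,x_n$ are independent with law $K^{-1}\sum_jN(\theta_j^*,I_d)$.

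The parameter $\theta=(\theta_1,\dots,\theta_K)$ ranges over $(\mathbb R^d)^K$ in the *free* model, and over the subspace $\sum_j\theta_j=0$ in the *centered* model. With $\kappa=1/s$, the prior is $\nu_0(\theta)\propto\exp(-\kappa d|\theta|^2/2)$. For $\beta\in[0,1]$ define
$$\nu_\beta\propto\nu_0\,e^{\beta n\ell_n},\qquad \ell_n(\theta)=\frac1n\sum_{i=1}^n\log\Big[\frac1K\sum_{j=1}^Ke^{\theta_j\cdot x_i-|\theta_j|^2/2}\Big].$$
Thus $\nu_1$ is the posterior. We often use the rescaled inverse temperature $\tau=\beta n/d$.

Constants $c,C>0$ depend only on $K$, $s$ and $y$, and $d$ is assumed large. "With high probability" means with probability tending to one over the data as $d\to\infty$.

2.2. *Parallel and simulated tempering.* We use the chains of [24]. Choose $0=\beta_0<\dots<\beta_N=1$, put $\pi_k=\nu_{\beta_k}$, and let $T_k$ be $\pi_k$-reversible.

Parallel tempering keeps one replica at each level and has stationary law $\pi_{\rm pt}=\prod_k\pi_k$. The move $T$ applies $T_k$ at a uniformly chosen level. The move $Q$ proposes to swap a uniformly chosen adjacent pair and uses the Metropolis rule. Simulated tempering has stationary density $\pi_k(\theta)/(N+1)$ on pairs $(\theta,k)$. Its move $T'$ applies $T_k$, and its move $Q'$ redraws $k$ given $\theta$.

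Each of the four moves holds with probability $1/2$. Set $P_{\rm pt}=QTQ$ and $P_{\rm st}=Q'T'Q'$. For either chain,
$$\mathcal E_{QTQ}\ge\tfrac18(\mathcal E_T+\mathcal E_Q),\qquad \mathcal E_{QTQ}(f)=\mathcal E_T(f)\ \text{ if }Qf=f.\tag{1}$$
The *overlap* is $\delta=\min_k\int\min\{\pi_k,\pi_{k+1}\}$.

In the *standard specification*, $N=n$, $\beta_k=k/n$, and $T_k$ is the Metropolis kernel with isotropic normal increments of variance $1/(nd)$ per coordinate.

**3. Bounds on the spectral gaps.** In the centered model with $K=2$, relabeling is the map $\theta\mapsto-\theta$.

THEOREM 3.1. *Consider the centered model with $K=2$. For every $s$ and $y$ there is $C$ such that, if $n\ge Cd$, the following hold with high probability.*

(a) *For all $\beta\in[0,1]$ and all even Lipschitz functions $f$,*
$$\mathrm{Var}_{\nu_\beta}(f)\le d^C\int|\nabla f|^2\,d\nu_\beta.$$

(b) *With the standard specification, $\mathbf{Gap}(P_{\rm pt})\ge n^{-C}$ and $\mathbf{Gap}(P_{\rm st})\ge n^{-C}$.*

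Call $y$ *skewed* if $\sum_j(e\cdot y_j)^3\ne0$ for some eigenvector $e$ of $\sum_jy_jy_j^{\mathsf T}$ with largest eigenvalue. Let $p(\varepsilon)$ be the maximum over $k$ of the stationary probability that $T_k$ moves to a point at distance more than $\varepsilon$ from every relabeling of the current state. We call the updates *local* if $p(\varepsilon)$ is exponentially small in $d$ for each fixed $\varepsilon>0$.

THEOREM 3.2. *Let $K\ge3$, and consider either the free or the centered model. There is a set $E_K\subset(0,\infty)$, with finitely many points in each bounded interval, for which the following holds. If $s\notin E_K$ and $y$ is skewed, there are $C,c,\varepsilon>0$ such that for $n\ge Cd$, with high probability, all choices of temperatures and kernels satisfy the bounds below with $\eta=e^{-cd}+p(\varepsilon)$.*

(a) $\mathbf{Gap}(P_{\rm st})\le4(N+1)\eta$.

(b) $\mathbf{Gap}(P_{\rm pt})\le2\eta/\delta$.

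(c) *In stationary parallel tempering, the probability that some replica is found at both level $0$ and level $N$ during times $0,\dots,u$ is at most $4(u+1)\eta$.*

The theorems are proved in Sections 6 and 7.

**4. Examples.**

4.1. *Means drawn from the prior.* Draw $\theta^*$ from the centered prior. Its Gram matrix converges in probability to $s\Pi$, where $\Pi$ is the orthogonal projection onto
$$W=\Big\{u\in\mathbb R^K:\sum_ju_j=0\Big\}.$$
The limit is a regular simplex. It is skewed when $K\ge3$, because $\sum_ju_j^3$ does not vanish identically on $W$. In the standard specification, $p(\varepsilon)\le e^{-d}$ by a chi-squared tail bound, and $\delta\ge c$ by Lemma 5.4 below. This gives the following dichotomy.

COROLLARY 4.1. *In the centered model, draw the true means from the prior, let $n\ge Cd$ be polynomial in $d$, and use the standard specification. With high probability, both chains are rapidly mixing if $K=2$, and both are torpidly mixing if $K\ge3$ and $s\notin E_K$.*

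Partition the space by the order of the first coordinates of $\theta_1,\dots,\theta_K$. Every cell has weight $1/K!$ at every temperature, the overlap is bounded below, and $T_0$ is rapidly mixing. By Theorem 3.1 of [24], the only one of its four conditions that can fail for $K\ge3$ is therefore mixing within a cell.

4.2. *Generic means.* For $K\ge3$, Lebesgue-almost every centered configuration is skewed. Indeed, $(e\cdot y_j)_j$ is a leading eigenvector of the Gram matrix. For an isotropic normal centered configuration its direction is uniform in $W$, and $\sum_ju_j^3\ne0$ almost everywhere on $W$.

4.3. *Reflected random walk.* In the setting of Theorem 3.1, follow each Metropolis step by a random change of sign. Part (a) and Lemma 5.2 show that this chain has gap at least $n^{-C}$ for every $\beta\in[0,1]$. For fixed separation and our prior, this extends the conclusion of [18] to the exact posterior and to $n$ of order $d$.

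**5. Tools for bounding spectral gaps.** We use three standard facts [2]. Let $\mu\propto e^{-V}$ on a convex set, with $\nabla^2V\ge\lambda I$.

- $\mathrm{Var}_\mu(f)\le\lambda^{-1}\int|\nabla f|^2d\mu$.
- An $L$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-\lambda u^2/(2L^2)}$.
- If $\mu'\propto e^{-V'}$ on the same set, the Wasserstein distance satisfies
$$W_2(\mu,\mu')\le\lambda^{-1}\|\nabla V-\nabla V'\|_{L^2(\mu')}.\tag{2}$$

5.1. *Tempering with a reflection symmetry.* The *even gap* of a kernel is the infimum in the definition of the gap, taken over even functions. The next lemma is a variant of the symmetric case of [24] that does not restrict the chain to a half-space.

LEMMA 5.1. *Suppose that each $\pi_k$ is even, and that each $T_k$ commutes with $\theta\mapsto-\theta$ and has even gap at least $g\in(0,1]$. Suppose also that $\mathbf{Gap}(T_0)\ge g$. Then $P_{\rm pt}$ and $P_{\rm st}$ have gaps at least $cg\delta^2/N^4$.*

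PROOF. For parallel tempering put $\mathcal D=(N+1)(\mathcal E_T+\mathcal E_Q)(f)$. Write $f=\sum_If_I$, where $f_I$ is odd in the replicas at levels in $I$ and even in the others. Let $c_I=\int|f_I|\,d\pi_{\rm pt}$.

We have $\mathcal E_T(f)=\sum_I\mathcal E_T(f_I)$, and taking absolute values does not increase a Dirichlet form. Since $|f_I|$ is even in each replica, tensorization gives
$$\mathrm{Var}(f_\varnothing)+\sum_I\mathrm{Var}|f_I|\le C\mathcal D/g,\qquad\sum_{I\ni0}c_I^2\le C\mathcal D/g.$$
The second bound uses the full gap of $T_0$.

Let $\sigma$ swap levels $k$ and $k+1$, and let $\alpha$ be its acceptance probability. The measure $\alpha\,d\pi_{\rm pt}$ is invariant under $\sigma$ and under all sign changes, and has mass at least $\delta^2$. By orthogonality of the parity classes,
$$\sum_I\int(f_{\sigma I}\circ\sigma-f_I)^2\alpha\,d\pi_{\rm pt}=\int(f\circ\sigma-f)^2\alpha\,d\pi_{\rm pt}\le C\mathcal D.$$
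Replace each $f_I$ by $|f_I|$, and then by $c_I$. This yields $\sum_I(c_{\sigma I}-c_I)^2\le C\mathcal D/(g\delta^2)$.

Hence the numbers $b_k=(\sum_{I\ni k}c_I^2)^{1/2}$ satisfy $(b_{k+1}-b_k)^2\le C\mathcal D/(g\delta^2)$, and
$$\mathrm{Var}(f)\le C\mathcal D/g+\sum_kb_k^2\le CN^3\mathcal D/(g\delta^2).$$
Now apply (1).

For simulated tempering, define $\mathcal D$ with $T'$ and $Q'$. Even and odd functions $f=(f_k)$ may be treated separately. If $f$ is even, then $\mathrm{Var}_{\pi_k}(f_k)\le2\mathcal D/g$ and $\int(f_k-f_{k+1})^2\min\{\pi_k,\pi_{k+1}\}\le4\mathcal D$. Thus $(\pi_kf_k-\pi_{k+1}f_{k+1})^2\le C\mathcal D/(g\delta)$, and the stationary mean of $(f-\pi_0f_0)^2$ is at most $CN^2\mathcal D/(g\delta)$. If $f$ is odd, apply this to $|f|$ and use $\pi_0f_0^2\le2\mathcal D/g$. □

5.2. *The Metropolis kernel.*

LEMMA 5.2. *Let $\pi\propto e^{-U}$ be even on $\mathbb R^d$ with $\|\nabla^2U\|\le L$. Suppose that it satisfies a Poincaré inequality for even functions with constant $\Lambda\ge\sigma^2$. If $L\sigma^2d\le C$, the Metropolis kernel $P$ with $N(0,\sigma^2I)$ increments has even gap at least $c(\sigma^2/\Lambda)^2$. The statement also holds with "even" omitted throughout.*

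PROOF. With probability at least $1/2$, independently of its length, the increment has nonpositive inner product with $\nabla U$. So the acceptance probability is everywhere at least $\alpha=\frac12e^{-L\sigma^2d/2}$. The total variation distance between $P(\theta,\cdot)$ and $P(\theta',\cdot)$ is at most $1-\alpha$ plus the distance between the two proposals [1, Section 1.1]. It is therefore at most $1-\alpha/2$ when $|\theta-\theta'|\le\alpha\sigma$.

Let $S=-S$ with $\pi(S)\le1/2$. Let $S_1\subset S$ and $S_2\subset S^c$ consist of the points that change sides with probability less than $\alpha/4$, and let $S_3$ be the rest. Then $S_1$ and $S_2$ are at distance at least $\alpha\sigma$, and the stationary flow out of $S$ is at least $\alpha\pi(S_3)/8$.

Either $\pi(S_3)\ge\pi(S)/2$, or $\pi(S_1)\pi(S_2)\ge\pi(S)/8$. In the second case, the test function $\min\{1,\mathrm{dist}(\cdot,S_1)/(\alpha\sigma)\}$ gives $\pi(S_3)\ge\alpha^2\sigma^2\pi(S)/(8\Lambda)$. Apply Cheeger's inequality [13] to the chain induced on pairs $\{\pm\theta\}$. □

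5.3. *The data.* Put $\hat\Sigma=n^{-1}\sum_ix_ix_i^{\mathsf T}$.

LEMMA 5.3. *Fix $\epsilon,R>0$ and an integer $j$. Let $f(u,t)$ be defined for $u\in(\mathbb R^d)^j$ with $|u|\le R$ and $t\in\mathbb R^j$, with Lipschitz constant bounded independently of $d$. If $n/d$ is large enough, then with high probability $\|\hat\Sigma-\mathbb E\hat\Sigma\|\le\epsilon$, and*
$$\frac1n\sum_if(u,u_1\cdot x_i,\dots,u_j\cdot x_i)$$
*is within $\epsilon$ of its mean for all $u$.*

PROOF. The first claim is the covariance bound for sub-Gaussian vectors [23, Chapter 4]. On that event, the average and its mean are Lipschitz in $u$ with bounded constants. It suffices to check a net of $e^{O(d)}$ points, and at each point Hoeffding's inequality gives failure probability exponentially small in $n$. □

LEMMA 5.4. *If $\|\hat\Sigma\|\le C$, then $\ell_n\le C$ and $\int\ell_n\,d\nu_0\ge-C$. Moreover $\delta\ge c$ in the standard specification.*

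PROOF. The first bound follows from $\theta_j\cdot x-|\theta_j|^2/2\le(\theta_j\cdot x)^2/(2|\theta_j|^2)$, and the second from Jensen's inequality. The mean $\int\ell_n\,d\nu_\beta$ increases with $\beta$, so some set $\{|\ell_n|\le C\}$ has mass at least $1/2$ under every $\nu_\beta$. On this set $\pi_{k+1}/\pi_k\propto e^{\ell_n}$ is bounded below by a constant. □

**6. Proof of Theorem 3.1.**

6.1. *Overview of the proof.* Write $\theta$ for $\theta_1$ and rename $2\kappa$ as $\kappa$. Rotate so that the true value is $\theta^*=(\sqrt\rho,0,\dots,0)$. All constants below are uniform for $\rho$ in a compact subset of $(0,\infty)$.

The likelihood is even in each $x_i$, so we may assume that $x_i=(\xi_i,z_i)\sim N(\theta^*,I)$, where $\xi_i$ is the first coordinate. Similarly write $\theta=(m,w)$. Then $\nu_\beta\propto e^{-U}$, where
$$U(m,w)=\frac{(\kappa+\tau)d}2(m^2+|w|^2)-\beta\sum_i\log\cosh(m\xi_i+z_i\cdot w).$$
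Since $\|\nabla^2U\|\le Cn$ and $\nu_0$ is normal, part (b) follows from part (a) and Lemmas 5.1, 5.2 and 5.4.

We prove (a) first for $\tau$ above a constant $\tau_1$, using the shape of the likelihood. For $\tau\le\tau_1$, the law of $w$ given $m$ is log-concave, and we show that the marginal density of $|m|$ is unimodal up to a polynomial factor.

6.2. *Low temperatures.* Let $V(\theta)=|\theta|^2/2-\mathbb E\log\cosh(\theta\cdot x_1)$. Its critical points are $0$ and $\pm\theta^*$, as is known [26]. To see this, integrate by parts:
$$\nabla V=\theta\,\mathbb E\tanh^2(\theta\cdot x_1)-\theta^*\,\mathbb E\tanh(\theta\cdot x_1).$$
So critical points lie on the first axis. There $\partial_mV/m=1-\mathbb E[\xi_1\tanh(m\xi_1)]/m$ has positive derivative for $m>0$, and it vanishes at the maximizer $m=\sqrt\rho$ of the expected log likelihood. These formulas also show that $\nabla^2V(\theta^*)$ is positive definite and that $\partial_m^2V(0)=-\rho$.

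The function $V$ depends only on $(m,|w|)$, and its third derivatives are bounded independently of $d$. On any fixed ball, $-\nabla^2\ell_n$ is uniformly close to $\nabla^2V$ when $n/d$ is large. For this, apply Lemma 5.3 to $\mathrm{sech}^2(\theta\cdot x)\min\{(v\cdot x)^2,L\}$ with $|v|=1$ and $L$ large. The truncation error is at most the average of $(v\cdot x_i)^2-\min\{(v\cdot x_i)^2,L\}$, which the lemma also controls.

The gradients are then close too, since both vanish at $0$. Outside a large ball we use $|\nabla\ell_n+\theta|\le\|\hat\Sigma\|^{1/2}$. It follows that there are constants $c,\epsilon,\tau_1$ such that, with high probability, for all $\tau\ge\tau_1$:

- $\nabla^2U\ge c\tau d\,I$ on the balls of radius $2\epsilon$ about $\pm\theta^*$;
- $\partial_m^2U\le-c\tau d$ on the ball of radius $2\epsilon$ about $0$;
- $|\nabla U|\ge c\tau d$ outside the three balls of radius $\epsilon$.

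Also $\Delta U\le(\kappa+\tau)d^2$ everywhere.

Expand $\int|\nabla f-f\nabla U/2|^2d\nu_\beta\ge0$ and $\int(\partial_mf-f\partial_mU)^2d\nu_\beta\ge0$, and integrate by parts. This gives
$$\int|\nabla f|^2d\nu_\beta\ge\max\Big\{\int f^2\Big(\frac{|\nabla U|^2}4-\frac{\Delta U}2\Big)d\nu_\beta,\ -\int f^2\,\partial_m^2U\,d\nu_\beta\Big\}.$$
After increasing $\tau_1$, we obtain $\int|\nabla f|^2d\nu_\beta\ge c\tau d\int f^2d\nu_\beta$ if $f$ is supported outside the three small balls, or inside the larger ball about $0$. By convexity, the same holds if $f$ has mean zero and is supported in one of the other two larger balls.

Choose cutoffs $\chi_\infty,\chi_0,\chi_+,\chi_-$ for these four regions, with $\sum\chi^2=1$, $\sum|\nabla\chi|^2\le C$ and $\chi_-(\theta)=\chi_+(-\theta)$. If $f$ is even, subtract a constant so that both $\chi_\pm f$ have mean zero. Since $\sum|\nabla(\chi f)|^2=|\nabla f|^2+f^2\sum|\nabla\chi|^2$,
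$$\int|\nabla f|^2d\nu_\beta\ge(c\tau d-C)\int f^2d\nu_\beta.$$
This proves (a) for $\tau\ge\tau_1$.

6.3. *Fluctuations of the marginal density.* From now on $\tau\le\tau_1$, so that $\beta\le\tau_1d/n$ is as small as we please. Let $Z$ have rows $z_i$, put $m_1^2=2(1+\rho)$, and let
$$\Omega=\big\{\|Z\|^2\le(1+\kappa/(2\tau_1))n,\ \ |\xi|^2\le m_1^2n\big\}.$$
This event is convex and has probability at least $1-e^{-d}$ when $n\ge Cd$. We work on $\Omega$ and write $\bar{\mathbb E}$ for expectation conditional on it.

Let $\langle\cdot\rangle_m$ denote the law of $w$ given $m$. Its potential has Hessian at least $(\kappa d/2)I$. Put
$$F(m)=\log\int e^{-U(m,w)}dw,\qquad\phi_i=\tanh(m\xi_i+z_i\cdot w).$$
Then $F$ is even and
$$F'(m)=-(\kappa+\tau)dm+\beta\,\xi\cdot\langle\phi\rangle_m.\tag{3}$$
In particular, $F'(m)\le-\kappa dm$ for $m\ge m_1$.

Take $m,m'\in[0,m_1]$, and write $a=m^2$ and $a'=m'^2$. By (2), the two conditional laws are within $C|m-m'|$ in $W_2$. Hence
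$$|\langle w\rangle_m-\langle w\rangle_{m'}|\le C|m-m'|,\qquad|\langle\phi\rangle_m-\langle\phi\rangle_{m'}|\le C\sqrt n\,|m-m'|.\tag{4}$$
Both means vanish at $m=0$ by symmetry.

PROPOSITION 6.1. *With high probability, for all $\tau\le\tau_1$ and $m,m'\in[0,m_1]$,*
$$\big|F(m)-F(m')-\bar{\mathbb E}[F(m)-F(m')]\big|\le C\sqrt{\log d}\,\big(\sqrt d\,|a-a'|+1\big).$$

PROOF. The gradients of $F(m)$ with respect to the data are
$$\nabla_\xi F=\beta m\langle\phi\rangle_m,\qquad\nabla_ZF=\beta\langle\phi\rangle_m\langle w\rangle_m^{\mathsf T}+\beta\,\mathrm{Cov}_m(\phi,w).$$
The conditional Poincaré inequality gives
$$\beta^2|\mathrm{Cov}_m(\phi,w)|^2\le\beta^2\|\mathrm{Cov}_m(\phi)\|\,\mathrm{tr}\,\mathrm{Cov}_m(w)\le C\beta^2n/d\le C.$$
Each of the other terms is a product of two factors that vanish at $m=0$. By (4), its increment is at most $C\beta\sqrt n\,(m+m')|m-m'|\le C\sqrt d\,|a-a'|$.

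Thus $F(m)-F(m')$ is Lipschitz on $\Omega$ with constant $C(\sqrt d\,|a-a'|+1)$. Apply Gaussian concentration on the convex set $\Omega$, with a union bound over a grid of mesh $1/d$ in $(m,m',\tau)$. The bound extends off the grid because $F$ is $Cd$-Lipschitz in $(m,\tau)$. □

6.4. *The mean of the marginal density.* Let $g$ be standard normal. For $b=h^2\ge0$ and $v>0$, define
$$S(h,v)=\mathbb E\,\mathrm{sech}^2(h+\sqrt v\,g),\qquad A(b,v)=1-S(h,v),\qquad B(b,v)=\int_0^1S(uh,v)\,du.$$
The functions $A$ and $B$ are smooth. Below they are always evaluated at $(b,v)=(\rho a,a+r)$, where $r>0$ plays the role of $|w|^2$. Subscripts denote partial derivatives.

Since $x^2/2-\log\cosh x$ is convex, its mean at $x=m\xi_1+tg$ is convex in $t$. The second derivative at $t=\sqrt r$ gives
$$A+2rA_v\ge0.\tag{5}$$
Therefore $r\mapsto r(\kappa+\tau A)$ has derivative at least $\kappa$. Let $r_0(a)$ solve $r(\kappa+\tau A)=1$, and set
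$$\gamma(a)=\tau\rho B-\tau A-\kappa\qquad\text{at }r=r_0(a).$$

LEMMA 6.1. *If $a\ge0$ and $\gamma(a)=0$, then $\gamma'(a)<0$.*

PROOF. Let $k=-(\mathrm{sech}^2)'$, which is odd and positive on $(0,\infty)$. With $\varphi_v$ the $N(0,v)$ density,
$$-e^{h^2/(2v)}S_h=2\int_0^\infty k(x)\sinh(hx/v)\varphi_v(x)\,dx.$$
For $h\ge0$, the right side is nonnegative and has positive derivative in $h$. Since $A_b=-S_h/(2h)$ and $A_v=-S_{hh}/2$, we get
$$A_b\ge0,\qquad B_b\le0,\qquad A_v+(b/v)A_b>0.$$
As $b/v\le\rho$, it follows that $A_v+\rho A_b>0$. Also $B_v=-A_b$. Finally $\sqrt v\,S$ increases with $v$, so $\sqrt v\,B$ does too, and $vA_b\le B/2$.

Let a dot denote the total derivative in $a$ along $r=r_0(a)$. Differentiating $1/r=\kappa+\tau A$ gives
$$\dot A=\frac{\rho A_b+A_v}{1+\tau r^2A_v},\qquad\dot v=\frac{1-\tau\rho r^2A_b}{1+\tau r^2A_v}.$$
The denominator is at least $1/2$ by (5), so $\dot A>0$. At a zero of $\gamma$ we have $\tau>0$ and $\tau\rho Br=1$, whence $\tau\rho r^2A_b=rA_b/B\le1/2$. Thus $\dot v>0$ and $\dot B=\rho B_b-A_b\dot v\le0$. It follows that $\gamma'=\tau\rho\dot B-\tau\dot A<0$. □

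To compare $\gamma$ with the finite sample, define
$$r(a)=\bar{\mathbb E}\langle|w|^2\rangle_m,\qquad q(a)=\bar{\mathbb E}|\langle w\rangle_m|^2,\qquad\Gamma(a)=\bar{\mathbb E}F'(m)/(dm),$$
with $\Gamma(0)$ defined by continuity. We have $0\le q\le r\le C$, and $q$ is $C$-Lipschitz in $a$ by (4). The next lemma is proved in the Appendix.

LEMMA 6.2. *There are functions $e_1,e_2$ of $(a,r,q)$, bounded by $C\beta$ and $C\beta$-Lipschitz, such that, uniformly in $\tau\le\tau_1$ and $0<m\le m_1$,*
$$\bar{\mathbb E}[\xi_1\langle\phi_1\rangle_m]/m=\rho B+1-A+e_1+O(d^{-1/2}),$$
$$\bar{\mathbb E}\langle(z_1\cdot w)\phi_1\rangle_m=r(1-A)+e_2+O(d^{-1/2}).$$
*The right sides are evaluated at $(a,r(a),q(a))$.*

PROPOSITION 6.2. *For each $\tau\le\tau_1$ there is $a_*\in[0,m_1^2]$ such that, on this interval,*
$$\Gamma(a)\,\mathrm{sign}(a_*-a)\ge c|a-a_*|-Cd^{-1/2}.$$

PROOF. Call a function $e(a)$ *flat* if
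$$|e(a)|\le C\beta+Cd^{-1/2},\qquad|e(a)-e(a')|\le C\beta|a-a'|+Cd^{-1/2}.$$
Integration by parts gives $\langle w\cdot\nabla_wU\rangle_m=d-1$. By exchangeability and Lemma 6.2, this implies
$$r(\kappa+\tau A)=1+e(a),\qquad e=\tau e_2+O(d^{-1/2}).$$
By (5), $r(a)$ is a smooth function of $a$ and $e(a)$, equal to $r_0(a)$ when $e=0$. Since $q$ is Lipschitz,
$$|e(a)-e(a')|\le C\beta\big(|a-a'|+|e(a)-e(a')|\big)+Cd^{-1/2}.$$
For small $\beta$, it follows that $e$ is flat. Then (3) and Lemma 6.2 show that $\Gamma-\gamma$ is flat.

A flat function $e$ is within $Cd^{-1/2}$ of the $C\beta$-Lipschitz function $\inf_{a'}\{e(a')+C\beta|a-a'|\}$. Hence $\Gamma=\tilde\gamma+O(d^{-1/2})$, where $\tilde\gamma-\gamma$ has small supremum and small Lipschitz constant.

By Lemma 6.1 and compactness in $(\tau,a)$, there is $c$ such that $\gamma'\le-2c$ wherever $|\gamma|\le2c$. For $n/d$ and $d$ large, we therefore have $\tilde\gamma'\le-c$ almost everywhere on $\{|\tilde\gamma|\le c\}$. So $\tilde\gamma$ has at most one zero. Let $a_*$ be that zero. If there is none, take $a_*=0$ when $\tilde\gamma<0$ and $a_*=m_1^2$ when $\tilde\gamma>0$. In each case $\tilde\gamma(a)\,\mathrm{sign}(a_*-a)\ge c\min\{1,|a-a_*|\}$. □

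6.5. *Completion of the proof.* Let $m_*=\sqrt{a_*}$, and let $m'$ lie between $m_*$ and $m\in[0,m_1]$. The derivative of $\bar{\mathbb E}F(\sqrt a)$ in $a$ equals $(d/2)\Gamma(a)$. With $t=\sqrt d\,|a-a'|$, Propositions 6.1 and 6.2 give
$$F(m)-F(m')\le-ct^2+C\sqrt{\log d}\,(t+1)\le C\log d.$$
Together with the bound on $F'$ beyond $m_1$, this shows that for every $m'\ge0$,
$$\int|m-m_*|\,e^{F(m)}dm\le d^Ce^{F(m')},$$
where the integral is over those $m\ge0$ that $m'$ separates from $m_*$. By Cauchy–Schwarz and Fubini, every locally Lipschitz $\bar f$ then satisfies
$$\int_0^\infty(\bar f-\bar f(m_*))^2e^F\le d^C\int_0^\infty(\bar f')^2e^F.\tag{6}$$

If $f$ is even, so is $\bar f(m)=\langle f\rangle_m$. Its derivative is $\langle\partial_mf\rangle_m+\mathrm{Cov}_m(f,\beta\xi\cdot\phi)$. The function $\beta\xi\cdot\phi$ is $Cd$-Lipschitz in $w$, so the conditional Poincaré inequality gives $(\bar f')^2\le C\langle|\nabla f|^2\rangle_m$.

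Now $\mathrm{Var}_{\nu_\beta}(f)$ is the sum of $\mathrm{Var}(\bar f)$ and the mean conditional variance. The first is bounded by (6) and the second by the conditional Poincaré inequality. This proves Theorem 3.1. □

**7. Proof of Theorem 3.2.** We reduce the tempered posterior to a free energy in finitely many variables. We then show that its maximizers are either symmetric under relabeling or a fixed distance from symmetric. The region in between is the bottleneck.

7.1. *The free energy.* Embed $y$ in the first $K$ coordinates and rotate so that $|\theta^*-y|\to0$. Let $\bar\theta=K^{-1}\sum_j\theta_j$. Let $G$ be the Gram matrix of the vectors $\theta_j-\bar\theta$, and let the $j$th row of $M$ hold the first $K$ coordinates of $\theta_j-\bar\theta$. Put $h_j=-(\theta_j-\bar\theta)\cdot\bar\theta$. Inverses and determinants are taken on $W$. In the centered model $\bar\theta=0$, and the variable $h$ is omitted.

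For $g\sim N(0,G)$, put
$$\psi(h,G)=\mathbb E\log\Big[\frac1K\sum_je^{h_j+g_j-G_{jj}/2}\Big].$$
Let $Y$ be uniform on $y_1,\dots,y_K$. When the true means are $y$, the mean of $\ell_n$ is
$$\ell(\theta)=-|\bar\theta|^2/2+\mathbb E\,\psi(MY+h,G).$$
By Lemma 5.3, $\sup|\ell_n-\ell|$ over any fixed ball is as small as we please once $n\ge Cd$.

Under the prior, $M$ is normal and $G-MM^{\mathsf T}$ is an independent Wishart matrix with $d-K$ degrees of freedom. If we absorb $e^{-\tau d|\bar\theta|^2/2}$ into the prior, $h$ is conditionally normal with covariance $G/((K\kappa+\tau)d)$. Thus, under $\tilde\nu_\tau\propto\nu_0e^{\tau d\ell}$, the triple $(M,G,h)$ has density proportional to $Je^{d\Phi_\tau}$, where
$$\Phi_\tau=\tau\,\mathbb E\psi(MY+h,G)+\tfrac12\log\det(G-MM^{\mathsf T})-\tfrac\kappa2\,\mathrm{tr}\,G-\tfrac{K\kappa+\tau}2\,h^{\mathsf T}G^{-1}h.$$
Here $J=\det(G-MM^{\mathsf T})^{-K}\det(G)^{-1/2}$, without the last factor in the centered model.

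Since $h_j-G_{jj}/2\le h^{\mathsf T}G^{-1}h/2$, we have $\mathbb E\psi(MY+h,G)\le h^{\mathsf T}G^{-1}h/2+C\sqrt{\mathrm{tr}\,G}$. So for bounded $\tau$, the superlevel sets of $\Phi_\tau$ are uniformly compact and $\int Je^{(2K+1)\Phi_\tau}$ is bounded. Laplace's method gives, for each $c>0$ and uniformly for bounded $\tau$,
$$\tilde\nu_\tau(\Phi_\tau\le\max\Phi_\tau-c)\le Ce^{-cd/2}.\tag{7}$$

7.2. *Symmetry cannot break continuously.* Relabeling acts on $(M,G,h)$ and preserves $\Phi_\tau$. Its fixed points are the *symmetric points* $(0,q\Pi,0)$. Let $D$ be the Euclidean distance to the line that they span. We regard $D$ also as a function of $\theta$.

PROPOSITION 7.1. *There is a set $E_K$ as in Theorem 3.2 with the following property. If $s\notin E_K$ and $y$ is skewed, then at every symmetric maximizer of $\Phi_\tau$, the Hessian is negative definite in the directions normal to the symmetric line.*

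PROOF. The Hessian is negative semidefinite. Along a direction in which it vanishes, the third derivative must vanish too. We show that this is impossible.

Let $p_j=e^{g_j}/\sum_ie^{g_i}$ with $g\sim N(0,q\Pi)$. By Gaussian integration by parts, the derivative of $\psi$ when $G$ moves in direction $H$ is $-\mathbb E[p^{\mathsf T}Hp]/2$. Stationarity in $q$ therefore gives
$$\kappa=\frac1q-\tau b(q),\qquad b(q)=\frac{\mathbb E|\Pi p|^2}{K-1}\ge0.\tag{8}$$
Because $\mathbb EY=0$, the Hessian has no cross terms between $M$ and $(G,h)$.

*Directions in $M$.* The second derivative is
$$\tau K\,\mathbb E[p_1p_2]\,\mathbb E|MY|^2-|M|^2/q.$$
If this form is singular, it vanishes at $M=ue^{\mathsf T}$ for every $u\in W$ and every leading eigenvector $e$ of $\mathbb E\,YY^{\mathsf T}$. The third derivative in this direction is
$$\tau\,\mathbb E(e\cdot Y)^3\cdot K^2\,\mathbb E[p_1p_2p_3]\sum_ju_j^3.\tag{9}$$
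To check the constant, let subscripts denote derivatives in $h$. The cubic form of $\psi$ on $W$ is $(\psi_{111}-3\psi_{112}+2\psi_{123})\sum_ju_j^3$, where $\psi_{123}=2\mathbb E[p_1p_2p_3]$ and $\sum_k\psi_{ijk}=0$. Since $K\ge3$ and $y$ is skewed, (9) is nonzero for some $u$ and $e$. So this block is nonsingular.

*Directions in $(G,h)$.* Consider a direction $(H,u)$ with $\mathrm{tr}\,H=0$, normalized by $|H|^2/2+K|u|^2=1$. By (8), the second derivative is $-q^{-2}+\tau\lambda$, where
$$\lambda=\psi''-(1-Kb)|u|^2/q$$
and primes denote derivatives along $(H,u)$. If it vanishes, then $\tau=1/(q^2\lambda)$, and the third derivative divided by $\tau$ equals
$$\chi=\frac{\lambda\,\mathrm{tr}H^3}q+3(Kq\lambda+1-Kb)\frac{u^{\mathsf T}Hu}{q^2}+\psi'''.\tag{10}$$
Both $\lambda$ and $\chi$ depend only on $q$ and the direction. They are analytic in $q>0$, being built from Gaussian integrals of bounded functions. We show that $\chi\ne0$ for small $q$ in each direction that needs to be considered.

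The derivatives of $\psi$ extend smoothly to $G=0$, and
$$\psi(0,G)=-\frac{\sum G_{ij}^2}{4K^2}-\frac{\sum G_{ij}^3}{12K^2}+\frac{\mathrm{tr}\,G^3}{3K^3}+O(|G|^4).\tag{11}$$
Indeed, $X=K^{-1}\sum_je^{g_j-G_{jj}/2}-1$ has mean zero. It is $O(|G|)$ in every $L^p$, and $1+X\ge e^{-|G|/2}$, because $\sum_jg_j=0$. Expand $\log(1+X)$, using $\mathbb EX^2=K^{-2}\sum(e^{G_{ij}}-1)$ and $\mathbb EX^3=K^{-3}\mathrm{tr}\,G^3+O(|G|^4)$.

Under relabeling, the traceless symmetric operators on $W$ split into two inequivalent irreducible representations. The first is $\{\Pi\,\mathrm{diag}(u)\Pi:u\in W\}$, a copy of $W$. The second consists of the matrices with zero diagonal, and is present only for $K\ge4$. By Schur's lemma, the Hessian is scalar on the second. On the sum of the first and the space of $h$, it is given by a $2\times2$ matrix.

In the second representation it suffices to consider one matrix $H$. On the first four indices, give the edges of one perfect matching weight $2$ and the other four edges weight $-1$. The nonzero eigenvalues are $4,-2,-2$, so $\mathrm{tr}H^3\ne0$. After normalization, (11) gives $\lambda\to-1/K^2$ as $q\to0$. Hence $|\chi|\to\infty$.

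For the $2\times2$ block, fix $u_1\in W$ with nonzero sum of cubes, and let $H_1$ be a multiple of $\Pi\,\mathrm{diag}(u_1)\Pi$. Normalize $(H_1,0)$ and $(0,u_1)$ as above. As $q\to0$, we have $b=O(q)$. The mixed derivative of $\psi$ is also $O(q)$, because $H_1p=0$ for uniform $p$. So $\lambda$ has matrix
$$\begin{pmatrix}-K^{-2}+O(q)&O(q)\\O(q)&-(Kq)^{-1}+O(1)\end{pmatrix}.$$
By Rellich's theorem [11], its eigenvalues and unit eigenvectors can be chosen analytic on $(0,\infty)$. For small $q$ the eigenvalues are distinct, and the eigenvectors are within $O(q^2)$ of the two basis vectors.

Along the first eigenvector, the middle term of (10) tends to zero. For $u\in W$,
$$\mathrm{tr}\big[(\Pi\,\mathrm{diag}(u)\Pi)^3\big]=(1-3/K)\sum_ju_j^3.$$
Thus $|\chi|\to\infty$ if $K\ge4$. If $K=3$, then (11) gives $\chi\to-\sum(H_1)_{ij}^3/18$. This is nonzero, since each $u_j/3$ occurs three times among the entries of $\Pi\,\mathrm{diag}(u)\Pi$. In the centered model only the direction $(H_1,0)$ occurs in this block, and the same limits hold.

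Along the second eigenvector, $Kq\lambda+1-Kb=O(q)$. The first two terms of (10) therefore tend to zero, and $\chi\to K^{-1}\sum_j(u_1)_j^3\ne0$.

Call $q$ *exceptional* if one of these analytic functions $\chi$ vanishes at $q$, or if the two eigenvalues coincide there. Every bounded interval contains finitely many exceptional $q$. A singular Hessian at a maximizer requires an exceptional $q$. Each such $q$ determines at most three values of $\tau=1/(q^2\lambda)$, and then by (8) at most three positive values of $s=1/\kappa$, all at least $q$. Let $E_K$ be the set of these values. □

COROLLARY 7.1. *Under the same hypotheses, for every $\tau_2<\infty$ and all sufficiently small $\Delta>0$ there is $c>0$ such that*
$$\Phi_\tau\le\max\Phi_\tau-c\quad\text{on }\{\Delta/2\le D\le\Delta\},\qquad0\le\tau\le\tau_2.$$

PROOF. By compactness, it suffices to rule out maximizers with $0<D\to0$ and $\tau\le\tau_2$. A subsequence would converge to a symmetric maximizer. By symmetry, the normal gradient vanishes at every symmetric point, for every $\tau$. By Proposition 7.1, the normal Hessian is negative definite near the limit. So every critical point near the limit is symmetric, which is a contradiction. □

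7.3. *The bottleneck.* The difference $\ell(y)-\ell(\theta)$ is the Kullback–Leibler divergence between the two mixtures. In the first $K$ coordinates, the mixture with means $\theta$ is within total variation $|M|$ of a normal law with identity covariance. The mixture with means $y$ is a fixed distance from all such laws. By Pinsker's inequality there is $c_0>0$ such that
$$\ell(\theta)\le\ell(y)-c_0\qquad\text{whenever }|M|\le c_0.$$
On a small ball about $y$, of prior mass at least $e^{-C_0d}$, we have $\ell\ge\ell(y)-c_0/4$.

Put $\tau_2=2(C_0+1)/c_0$. Choose $R$ so large that $\{|\theta|\le R\}$ contains this ball, and that $\{|\theta|>R-1\}$ has mass at most $e^{-d}$ under $\nu_\beta$ and $\tilde\nu_\tau$ for all $\tau\le\tau_2$. This is possible because the bounds of Lemma 5.4, which hold also for $\ell$, show that both laws are at most $e^{C\tau d}\nu_0$.

Choose $\Delta\le c_0$ as in Corollary 7.1, and set
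$$\mathcal U=\{|\theta|\le R,\ D\le\Delta\},\qquad\partial\mathcal U=\mathcal U\cap\big(\{|\theta|>R-1\}\cup\{D>\Delta/2\}\big).$$
Finally take $n/d\ge\tau_2$ so large that $\epsilon_0=\sup_{|\theta|\le R}|\ell_n-\ell|$ is small with high probability.

For $\tau\ge\tau_2$ and $\epsilon_0\le c_0/8$, we have $\nu_\beta(\mathcal U)\le e^{C_0d-c_0\tau d/2}\le e^{-d}$. For $\tau\le\tau_2$, we have $\nu_\beta\le2e^{2\tau_2\epsilon_0d}\,\tilde\nu_\tau$ on $\{|\theta|\le R\}$, so (7) and Corollary 7.1 apply. At $\tau=0$, the unique maximizer is $(0,s\Pi,0)$. Altogether,
$$\sup_{\beta\in[0,1]}\nu_\beta(\partial\mathcal U)\le e^{-cd},\qquad\nu_0(\mathcal U^c)\le e^{-cd},\qquad\nu_1(\mathcal U)\le e^{-cd}.\tag{12}$$

The function $D$ is invariant under relabeling, and is Lipschitz on bounded sets uniformly in $d$. So for a small constant $\varepsilon$, a move of length at most $\varepsilon$, up to relabeling, can leave $\mathcal U$ only from $\partial\mathcal U$. Under every $T_k$, the stationary flow out of $\mathcal U$ is therefore at most $\eta$.

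For (a), take $f(\theta,k)=\mathbf 1_{\mathcal U}(\theta)$. By (1) its Dirichlet form is at most $\eta$, and by (12) its variance is at least $1/(4(N+1))$.

For (b), let $f$ count the replicas in $\mathcal U$. Swaps preserve $f$, so its Dirichlet form is at most $\eta$. There is $k$ with $\pi_k(\mathcal U)\ge1/2>\pi_{k+1}(\mathcal U)$, and then
$$\delta\le\pi_k(\mathcal U^c)+\pi_{k+1}(\mathcal U)\le2\,\mathrm{Var}(f).$$

For (c), a replica found at both ends must be outside $\mathcal U$ at level $0$, or inside $\mathcal U$ at level $N$, or must cross between $\mathcal U$ and its complement in an update. A union bound over time completes the proof. □

## APPENDIX: PROOF OF LEMMA 6.2

We use the cavity interpolation of Talagrand [22, Chapters 2 and 3]. Let $\mu$ be a law for $w$ with bounded mean, whose potential has Hessian at least $(\kappa d/2)I$. Let $(\xi,z)$ be an independent observation, and put $X=z\cdot w$ and $H=m\xi+X$. Brackets denote averages over independent copies $w^1,w^2,\dots$ from $\mu$.

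Call $O(m,\beta,\xi,X^1,\dots,X^k)$ *tame* if it is smooth and it and all its derivatives grow at most polynomially. Define
$$[O]_\mu=\mathbb E_{\xi,z}\frac{\big\langle O\prod_{l\le k}\cosh^\beta H^l\big\rangle}{\langle\cosh^\beta H\rangle^k}.$$
Define $[O]_{r,q}$ in the same way with $X=\sqrt q\,\zeta+\sqrt{r-q}\,g$. Here $\zeta$ and $g$ are standard normal, $\zeta$ is averaged with $\xi$, and $g$ is averaged in the brackets.

The denominators are at least $1$, the weights are at most $e^{|H^l|}$, and $\langle e^{C|w|^2}\rangle$ is bounded for large $d$. So these quantities are bounded. With $\mu$ or $(r,q)$ held fixed, differentiation in $m$ or $\beta$ replaces $O$ by another tame function, of one more copy.

Interpolate with $X_t=\sqrt t\,z\cdot w+\sqrt{1-t}\,(\sqrt q\,\zeta+\sqrt{r-q}\,g)$. After Gaussian integration by parts in $z$, $\zeta$ and the $g^l$, the derivative in $t$ is a finite sum of terms
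$$\big[(w^l\cdot w^{l'}-q-(r-q)\mathbf 1_{l=l'})\,O_{ll'}\big]_t$$
with tame $O_{ll'}$. Take $r=\langle|w|^2\rangle$ and $q=|\langle w\rangle|^2$. By the Poincaré inequality, the first factor has mean square $O(1/d)$. Cauchy–Schwarz then gives
$$[O]_\mu=[O]_{r,q}+O(d^{-1/2}).\tag{13}$$
The same interpolation between two pairs $(r,q)$ shows that $[O]_{r,q}$ is Lipschitz in $(r,q)$.

Put $I_1=[\xi\tanh H]/m$ and $I_2=[X\tanh H]$. With $\mu$ or $(r,q)$ fixed, the symmetry $X\mapsto-X$ shows that both are even in $m$. In particular $[\xi\tanh H]$ vanishes at $m=0$. Thus $I_1$ is the average over $[0,m]$ of $[O]$ for a tame $O$, and (13) applies to $I_1$ as well as to $I_2$.

An even function of $m$ with bounded second derivative is Lipschitz in $a=m^2$. So the $(r,q)$ versions of $\partial_\beta I_1$ and $\partial_\beta I_2$ are bounded and Lipschitz in $(a,r,q)$. Hence $e_j=I_j-I_j|_{\beta=0}$ has the required bounds. At $\beta=0$, integration by parts gives $I_1=\rho B+1-A$ and $I_2=r(1-A)$.

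Now let $\mu$ be the conditional law of $w$ given $m$ with the factor $\cosh^\beta(m\xi_1+z_1\cdot w)$ removed. Let $\Omega'\supset\Omega$ be the event that observations $2,\dots,n$ satisfy the bounds defining $\Omega$. On $\Omega'$, the law $\mu$ meets our assumptions, and averaging over the first observation turns the two quantities in the lemma into $I_1$ and $I_2$ for $\mu$.

Replacing $\Omega$ by $\Omega'$ causes an exponentially small error, because both quantities have polynomially bounded second moments on $\Omega'$. For the second quantity this follows from the bound on the weights. For the first, $\langle\phi_1\rangle_m$ vanishes at $m=0$ and has derivative at most $C(d+|\xi_1|)$ in absolute value.

It remains to replace the moments of $\mu$ by $r(a)$ and $q(a)$. On $\Omega$, (2) shows that restoring the first observation moves the law by at most $C|z_1|/d$ in $W_2$, which is $O(d^{-1/2})$ on average. A change of size $\epsilon$ in $(\xi,Z)$ within $\Omega$ changes $\nabla_wU$ by at most $C\beta\sqrt n\,(1+|w|)\epsilon$. By (2) again, $\langle|w|^2\rangle_m$ and $|\langle w\rangle_m|^2$ are $Cd^{-1/2}$-Lipschitz functions of the data on $\Omega$. They are therefore within $O(d^{-1/2})$ of $r(a)$ and $q(a)$ in mean. Since $I_1$ and $I_2$ are Lipschitz in $(r,q)$, the lemma follows. □
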